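\documentclass[aps,twocolumn,nofootinbib,showpacs]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When Routing Attains the Topological Bound in Scale-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The traffic a network can carry is limited by its largest node betweenness.
Sreenivasan {\em et al.} bounded the optimal value $B_{opt}$ from below by a
vertex separator quantity $B_T$, estimated $B_T=O(NK)$ for scale-free
networks with $N$ nodes and maximal degree $K$, and asked whether routing can
attain $B_T$. We prove that $B_{opt}\le(1+\delta)B_T+O(N\ln N)$, for every
fixed $\delta>0$, on edge expanders with uniformly integrable degrees. For
the configuration model with degree exponent $\lambda>2$, minimal degree
$m\ge2$ and $K$ growing as a power of $N$, we find a transition at
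$\lambda_c=2+1/(m-1)$. For $\lambda<\lambda_c$ the bound is asymptotically
attained: $B_{opt}/B_T\to1$, both are of order $NK^{1-(m-1)(\lambda-2)}$, and
their leading term is an explicit function of the degrees. For
$\lambda\ge\lambda_c$, $B_{opt}$ is of order $N\ln N$, and if $m\ge3$ every
protocol misses $B_T$ by at least a logarithmic factor.
\end{abstract}

\pacs{89.75.Hc, 89.20.Hh, 89.75.Da}
\maketitle

A packet crossing the Internet waits its turn at a sequence of routers. Each
router handles a limited number of packets per unit time, so queues begin to
grow as soon as the busiest one saturates. In a scale-free network the
shortest paths crowd onto a few hubs, and much can be gained by steering
traffic around them. Some traffic cannot be steered, however. A node whose
neighbors are all hubs must send every packet through a hub, whatever the
routing tables say.

Sreenivasan, Cohen, L\'opez, Toroczkai and Stanley \cite{SCLTS} expressed
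such obstructions as a bound $B_T$, defined by vertex separators, below which
no protocol can bring the maximal node betweenness. For random scale-free
networks with $N$ nodes, exponent $\lambda$ and minimal degree at least
three, they estimated $B_T=O(N^{\lambda/(\lambda-1)})$, or $O(N^{3/2})$ when
the degrees are cut off at $N^{1/2}$. Their work leaves two questions:
(1) What is the true size of $B_T$? and (2) Does the best achievable
betweenness $B_{opt}$ reach it? The second is posed as an open question in
Ref.~\cite{SCLTS}.

In this Letter we answer both asymptotically for the configuration model
(CM) with power-law degrees. Below a critical exponent, the bottleneck is
formed by the largest hubs and the low degree nodes trapped behind them. We
compute it to leading order and construct a protocol that attains it. From
the critical exponent on, the hubs no longer determine the order of
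$B_{opt}$, which is then $N\ln N$.

Good protocols have been sought numerically \cite{Yan,Danila}. Danila {\em et
al.} \cite{Danila} fitted a growth $N^{1.185}$ at $\lambda=2.5$ for
$N\le1600$, well below the estimate above. In graph theory $B_{opt}$ is, up
to conventions, the forwarding index \cite{Chung}. The closest general result
is the approximate max-flow min-cut theorem of Leighton and Rao \cite{LR}, in
the vertex form of Feige, Hajiaghayi and Lee \cite{FHL}. It gives
$B_{opt}=O((B_T+N)\ln N)$. For the networks considered here we replace the
logarithmic factor on $B_T$ by a factor arbitrarily close to one. For
power-law graphs, Gkantsidis, Mihail and Saberi \cite{GMS} proved edge
expansion and bounded the load on {\em links} by $O(N\ln^2N)$. Vertex
expansion of sets of linear size is treated in Ref.~\cite{CSW}. The
bottlenecks found below are sets of size $o(N)$.

{\em Routing and Its Lower Bounds.}
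Let $G(V,E)$ be a connected graph on $N\ge2$ nodes. Loops and multiple edges
are allowed and count toward the degrees $d_v$. For $A\subset V$, let
$\vol(A)=\sum_{v\in A}d_v$ be its volume and $\partial A$ the set of nodes
outside $A$ with a neighbor in $A$. Put $L=\vol(V)$.

A static routing protocol (SRP) assigns one path to each unordered pair of
nodes. The betweenness $b_v$ counts the paths having $v$ as an interior node.
With $B=\max_vb_v$, congestion sets in at a packet insertion rate $\gamma_c$
of order $N/B$ \cite{Guimera,SCLTS}. Let $B_{opt}$ be the minimum of $B$ over
all SRPs. The bound of Ref.~\cite{SCLTS} reads
\begin{equation}
B_{opt}\ge B_T\equiv\max\frac{|A||Y|}{|X|}. \label{BT}
\end{equation}
The maximum is over {\em separations}: partitions of $V$ into nonempty sets
$A,X,Y$ with no edge between $A$ and $Y$. We set $B_T=0$ if there are none.
The bound holds because all $|A||Y|$ routes from $A$ to $Y$ cross $X$. Our
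first result is a converse, which involves no randomness.

{\bf Theorem 1.} {\em Let $0<\epsilon\le1/8$, $0<\chi\le1$ and $\Delta\ge1$.
Suppose that (i) at least $\chi|A|$ edges leave every set $A$ with
$\epsilon N\le|A|\le N/2$, and (ii) the nodes of degree above $\Delta$ have
volume less than $\chi\epsilon N/4$. Then, with an absolute constant $C_0$,}
\begin{equation}
B_{opt}\le\frac{B_T}{1-4\epsilon}+C_0\frac{\Delta}{\chi}\,N\ln N.
\label{converse}
\end{equation}

The protocol that proves this is given at the end of the Letter. A term of
order $N\ln N$ is unavoidable. For bounded degrees this is classical
\cite{Chung}, and a Kraft-type inequality extends it to bounded average
degree. Given an SRP, let $w(s,t)$ be the sum of $\ln(2d_v)$ over the nodes
$v\ne t$ on the route from $s$ to $t$. The routes of $k$ steps starting at
$s$ contribute at most $2^{-k}$ to $\sum_{t\ne s}e^{-w(s,t)}$, so this sum is
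at most one. By convexity, $\sum_{t\ne s}w(s,t)\ge(N-1)\ln(N-1)$. Summing
over $s$ gives
\[
\sum_v(2b_v+N-1)\ln(2d_v)\ge N(N-1)\ln(N-1).
\]
Since $\sum_v\ln(2d_v)\le N\ln(2L/N)$, every network obeys
\begin{equation}
B_{opt}\ge\frac{N-1}{2}\left[\frac{\ln(N-1)}{\ln(2L/N)}-1\right].
\label{log}
\end{equation}

We call a family of degree sequences {\em uniformly integrable} if for each
$\eta>0$ there is a $\Delta$ such that, for all large $N$, the nodes of
degree above $\Delta$ have volume at most $\eta N$. Then $L=O(N)$, and any
set with a positive fraction of the volume has a positive fraction of the
nodes. On edge expanders with such degrees, Eqs.~(\ref{BT})--(\ref{log}) show
that $B_{opt}$ is of order $B_T+N\ln N$, and that $B_{opt}/B_T\to1$ whenever
$B_T\gg N\ln N$.

{\em The Bottleneck of a Random Network.}
Label the nodes so that $d_1\ge\dots\ge d_N=m$, and let $n_k$ be the number
of nodes of degree $k$. The CM pairs the $L$ half-edges uniformly at random.
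Erasing loops and merging parallel edges afterwards changes neither $B_T$ nor
$B_{opt}$. We use one known fact \cite{GMS}: if $m\ge3$ and $L=O(N)$, there
is a constant $\phi\in(0,1]$ such that, with probability tending to one,
\begin{equation}
\text{at least $\phi\,\vol(A)$ edges leave $A$} \label{cond}
\end{equation}
for every $A$ with $\vol(A)\le L/2$. In particular $G$ is connected.

Call a node a {\em captive} of $X$ if it lies outside $X$, has degree $m$,
and sends all $m$ edges into $X$. Let $Z(X)$ be the number of captives. The
$j$ largest hubs have volume $S_j=d_1+\dots+d_j$ and about $n_m(S_j/L)^m$
captives. This suggests the quantity
\begin{equation}
\Lambda=\max_{1\le j\le N}\frac{n_m}{j}\left(\frac{S_j}{L}\right)^m.
\label{Lambda}
\end{equation}

{\bf Theorem 2.} {\em Consider the CM with uniformly integrable degrees,
fixed minimal degree $m\ge3$, and $n_m/N$ bounded away from zero. For every
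$\delta>0$ there is a $C$ such that, for all large $N$, with probability at
least $1-\delta$,}
\begin{align}
|B_T-N\Lambda|&\le\delta N\Lambda+CN, \label{T2a}\\
|B_{opt}-N\Lambda|&\le\delta N\Lambda+CN\ln N. \label{T2b}
\end{align}

It suffices to prove this for small $\delta$, with fixed multiples of
$\delta$ in the conclusions. Below, $c$ and $C$ are positive constants
independent of $N$ that may change from line to line. Put
$x_j=(\Lambda j/n_m)^{1/m}$. By Eq.~(\ref{Lambda}), any $j$ nodes have volume
at most $Lx_j$.

We first show that nodes other than captives matter little. Let
$\epsilon\le1/4$ be a sufficiently small constant. We claim that, with
probability tending to one,
\begin{equation}
\vol(A)\le(\delta\Lambda+4m^2)|X| \label{rest}
\end{equation}
for all disjoint $A,X$ such that $\partial A\subset X$,
$\vol(A)\le\epsilon L$, and $A$ contains no captive of $X$.

Fix $A,X$ violating Eq.~(\ref{rest}), and write $s=\vol(A)\le\epsilon L$,
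$u=s/L$ and $j=|X|$. Since $\Lambda j\le s/\delta$ and $L=O(n_m)$, we have
$x_j\le Cu^{1/m}$. There are at most $2^s$ ways to choose the half-edges of
$A$ that are paired inside $A$. Suppose there are $2q$ of them, $q_v$ at node
$v$. Reveal the partners of the half-edges of $A$ one at a time. At least
$L/2$ candidates always remain. Hence the probability that the chosen
half-edges pair among themselves and the others go to $X$ is at most
\[
(2u)^q(2x_j)^{s-2q}\le C^su^{q+(s-2q)/m}.
\]
With $\kappa=1/(2m^2)$, the last exponent equals
\[
\sum_{v\in A}\left(\frac{d_v}{m}+\frac{(m-2)q_v}{2m}\right)\ge|A|+\kappa s.
\]
Indeed, a node that is not a captive has either $d_v\ge m+1$, or $d_v=m$ and
$q_v\ge1$. In both cases its term is at least $1+\kappa d_v$.

Now $\sum_Au^{|A|}\le(1+u)^N\le e^s$. Also $j\le\kappa s/2$, so there are at
most $u^{-\kappa s/2}(1+u)^N$ choices of $X$. The probability of a violation
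with a given $s$ is therefore at most $[C(s/L)^{\kappa/2}]^s$, with $C$
independent of $\epsilon$. Choose $\epsilon$ with
$C\epsilon^{\kappa/2}\le1/2$. The sum over $1\le s\le\epsilon L$ then tends
to zero by dominated convergence, proving Eq.~(\ref{rest}).

Next we bound the captives. Let $z=1+\delta$ and $R=z^3\Lambda+C_1$, where
$C_1\ge12$ is a large constant, and decrease $\epsilon$ so that
$(1-2\epsilon)^{-m}\le z$. We claim that, with probability at least
$1-\delta$,
\begin{equation}
Z(X)\le R|X|\quad\text{whenever }\vol(X)\le\epsilon L. \label{capt}
\end{equation}
A plain union bound over $X$ would add a term $\ln N$ to $R$. We avoid it by
weighting the nodes according to their rank.

If Eq.~(\ref{capt}) fails, it fails for a set $X$ that is minimal under
inclusion. Every node of such an $X$ is adjacent to more than $R$ captives,
since otherwise it could be dropped. Fix $X$ with $|X|=j\ge1$ and
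$y=\vol(X)\le\epsilon L$. Give node $i$ the weight
$\omega_i=\max(1,i/j)^{2/R}$. For a captive $a$, let $\omega(a)$ be the
product of the weights at the far ends of its $m$ edges. Let $F$ be the
product of $z\,\omega(a)$ over all captives. If $X$ is a minimal violator,
then
\begin{equation}
F\ge z^{Rj}\prod_{i\in X}\omega_i^R. \label{F}
\end{equation}

To bound $\E F$, write $F=\prod_a[1+I_a(z\omega(a)-1)]$, where $a$ runs over
the nodes of degree $m$ outside $X$ and $I_a$ indicates a captive, and expand
the product. All terms are nonnegative. Any prescribed pairing of $mk$
outside half-edges with half-edges of $X$ has probability at most
$(L-2y)^{-mk}$. Summing over these pairings gives
\[
\ln\E F\le n_m\frac{z\tilde y^m-y^m}{(L-2y)^m},\qquad
\tilde y=\sum_{i\in X}d_i\omega_i .
\]
For $t=i/j>1$ we have $d_i\le S_i/i\le(Lx_j/j)t^{-2/3}$ and
$\omega_i-1\le(2/R)t^{1/6}\ln t$. As $t^{-1/2}\ln t<1$, it follows that
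$\tilde y\le y+2Lx_j/R$. The resulting bound on $z\tilde y^m-y^m$ increases
with $y$, and $y\le Lx_j$. Using $n_mx_j^m=\Lambda j$ and
$\delta\le z\ln z$, we get for large $C_1$
\begin{align*}
\ln\E F&\le z\Lambda j\left[z(1+2/R)^m-1\right]\\
&\le\delta z^2\Lambda j\le z^3\Lambda j\ln z .
\end{align*}
By Markov's inequality, Eq.~(\ref{F}) has probability at most
$z^{-C_1j}\prod_{i\in X}\omega_i^{-R}$. Since
$\sum_{i=1}^N\omega_i^{-R}\le2j$, the sum over all $X$ of size $j$ is at most
$z^{-C_1j}(2j)^j/j!\le(2ez^{-C_1})^j$. For large $C_1$ the sum over $j$ is
below $\delta$, proving Eq.~(\ref{capt}).

Together these estimates give
\begin{equation}
\vol(A)\le m\left[(1+8\delta)\Lambda+C\right]|\partial A| \label{iso}
\end{equation}
for every $A$ with $\vol(A)\le L/2$. To see this, put $X=\partial A$. If $A$
and $X$ both have volume at most $\epsilon L$, apply Eq.~(\ref{capt}) to the
captives in $A$ and Eq.~(\ref{rest}) to the rest of $A$, whose boundary still
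lies in $X$. Otherwise $\vol(X)\ge\phi\epsilon L$ by Eq.~(\ref{cond}), so
$|X|\ge cN$ and Eq.~(\ref{iso}) holds for large $C$. In any separation let
$A$ be the side of smaller volume. Since $|A|\le\vol(A)/m$ and $|Y|\le N$,
Eq.~(\ref{iso}) yields the upper bound on $B_T$ in Eq.~(\ref{T2a}).

The lower bound is trivial unless $\Lambda$ exceeds a large constant, so
assume that it does. Let $j$ attain the maximum in Eq.~(\ref{Lambda}) and
take $X=\{1,\dots,j\}$. Then $j\le n_m/\Lambda$, so $y=S_j\le\delta N$ by
uniform integrability. Also $y=Lx_j\to\infty$. At least $(1-1/\Lambda)n_m$
nodes of degree $m$ lie outside $X$, and each is a captive with probability
\[
\prod_{k=0}^{m-1}\frac{y-k}{L-1-2k}=(1+o(1))\left(\frac yL\right)^m.
\]
For two nodes the product runs to $2m-1$. Its factors decrease with $k$, so
the variance of $Z(X)$ is at most its mean. Chebyshev's inequality gives
$Z(X)\ge(1-\delta)\Lambda j$ with probability at least $1-\delta$. The set
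$X$ separates its captives from at least $N-2y$ other nodes, so
$B_T\ge(1-\delta)(1-2\delta)N\Lambda$. This proves Eq.~(\ref{T2a}).

Finally, apply Theorem 1 with $\epsilon=\delta$. Condition (i) holds with
$\chi=\phi$ by Eq.~(\ref{cond}), and uniform integrability supplies a
constant $\Delta$ for (ii). This gives Eq.~(\ref{T2b}) and completes the
proof of Theorem 2.

{\em The Transition in Scale-Free Networks.}
Write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ and $g/f$ are bounded.
For random quantities both are meant in probability. A power law with exponent
$\lambda>2$ and an upper cutoff has the ranked degrees
\begin{equation}
d_i\asymp\left(\frac{N}{i+i_0}\right)^{\alpha},\qquad
\alpha=\frac1{\lambda-1}, \label{PL}
\end{equation}
uniformly in $i$. We allow any $0\le i_0\le N^{1-c}$, so that the maximal
degree $K=d_1$ grows as a power of $N$. These degrees are uniformly
integrable because $\alpha<1$. Define
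\[
\sigma=1-(m-1)(\lambda-2),\qquad\lambda_c=2+\frac1{m-1}.
\]

{\bf Theorem 3.} {\em Let $G$ be the largest component of the CM with degrees
(\ref{PL}), fixed minimal degree $m\ge2$, and $n_m\asymp N$. If $m=2$, assume
also $n_3\asymp N$ and replace $L$ by $L-2n_2$ in Eq.~(\ref{Lambda}). For
$2<\lambda<\lambda_c$,
\begin{equation}
B_{opt}\sim B_T\sim N\Lambda\asymp NK^{\sigma}. \label{main}
\end{equation}
For $\lambda\ge\lambda_c$ we have $B_{opt}\asymp N\ln N$, while
$B_T\asymp N$ if $m\ge3$ and $B_T\asymp N\ln N$ if $m=2$.}

To evaluate $\Lambda$, sum Eq.~(\ref{PL}) to get
$S_j\asymp j[N/(j+i_0)]^\alpha$. Note that $\alpha\sigma=1-m(1-\alpha)$. The
$j$th term in Eq.~(\ref{Lambda}) is thus of order
$[j/(1+i_0)]^{m-1}K^\sigma$ for $j\le1+i_0$, and of order
$(N/j)^{\alpha\sigma}$ for larger $j$. Hence
\begin{equation}
\Lambda\asymp1+K^\sigma. \label{order}
\end{equation}
For $\lambda<\lambda_c$ we have $\sigma>0$ and $\Lambda\gg\ln N$. Otherwise
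$\Lambda$ is bounded. For $m\ge3$, Theorem 3 now follows from Theorem 2,
Eq.~(\ref{log}), and the bound $B_T\ge(N-m-1)/m$ obtained by cutting off one
node of degree $m$. The case $m=2$ is proved in the next section.

Both estimates of Ref.~\cite{SCLTS} have the form $NK$. As $\sigma<1$, they
exceed the true value by a power of $N$ for every $\lambda>2$. With the
natural cutoff, $i_0=0$, the exponent of $N$ for $\lambda<\lambda_c$ is
$2-m(\lambda-2)/(\lambda-1)$ in place of $\lambda/(\lambda-1)$. With the
cutoff $K\asymp N^{1/2}$ it is $1+\sigma/2$ in place of $3/2$. At
$\lambda=2.5$, the value simulated in Refs.~\cite{SCLTS,Danila}, this cutoff
gives $B_{opt}\asymp N^{5/4}$ for $m=2$ and $B_{opt}\asymp N\ln N$ for
$m\ge3$.

{\em Networks with Chains.}
Let $m=2$. We use the standard reduction to the kernel (see, e.g.,
Ref.~\cite{CFL}). Suppressing the nodes of degree two leaves a CM $G^*$ of
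minimal degree three and volume $L^*=L-2n_2\asymp N$. It satisfies
Eqs.~(\ref{cond}) and (\ref{iso}), the latter with
$\Lambda^*\asymp1+K^{5-2\lambda}$. Each kernel edge $e$ carries a chain of
$\ell_e\ge0$ nodes of degree two. The other such nodes form isolated cycles.
The expected number on cycles of length $k$ is at most $[2n_2/(L-1)]^k$,
which has a bounded sum. So, with probability tending to one, $G$ is the
subdivided kernel and $n=\sum_e\ell_e\sim n_2$. We condition on such an $n$.

Given $G^*$, all vectors $(\ell_e)$ with sum $n$ arise from equally many
pairings. The $\ell_e$ are therefore independent geometric variables of mean
$\rho=2n/L^*\asymp1$, conditioned on their sum being $n$. By Stirling's
formula this condition has probability $\asymp N^{-1/2}$. We may thus ignore
any event that has probability $O(1/N)$ for independent lengths. In
particular, the geometric tail and Chebyshev's inequality give
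\begin{equation}
c\ln N\le\max_e\ell_e\le C\ln N,\qquad\sum_e\ell_e^2\le CN. \label{chains}
\end{equation}

For a set $X$ of $j$ kernel nodes with volume $y$, let $Z(X)$ now be the
total length of the chains with both ends in $X$. Take independent lengths,
and fix $z>1$ so close to one that $\E z^{\ell_e}-1\le(1+\delta)\rho\ln z$.
Expanding over pairs of half-edges of $X$, as we did for $F$, gives for
$y\le\delta L^*/2$
\[
\ln\E z^{Z(X)}\le\frac{y^2(\E z^{\ell_e}-1)}{2(L^*-y)}
\le(1+\delta)^2\Lambda j\ln z.
\]
Markov's inequality and a union bound over at most $N^j$ sets of each size
show that, except with probability $O(1/N)$,
\begin{equation}
Z(X)\le\left[(1+\delta)^2\Lambda+C\ln N\right]|X| \label{Z2}
\end{equation}
for all these $X$. Sets of larger volume have $|X|\ge cN$, so they satisfy
Eq.~(\ref{Z2}) in $G$ trivially.

Take a separation $A,X,Y$ of $G$. Denote kernel parts by stars, and name the
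sides so that $\vol(A^*)\le L^*/2$. Each node in the kernel boundary of $A^*$
either lies in $X$ or is joined to $A^*$ by a chain meeting $X$, and distinct
nodes use distinct chains. This boundary thus has at most $|X|$ nodes, and
Eq.~(\ref{iso}) gives $\vol(A^*)\le C\Lambda^*|X|$. A chain meeting $A$ must
meet $X$, or have an end in $A^*$, or have both ends in $X^*$. Hence
$|A|\le Z(X^*)+C\Lambda^*|X|\ln N$, and
\[
B_T\le(1+\delta)^2N\Lambda+C\Lambda^*N\ln N.
\]
For $\lambda\ge3$ this is $O(N\ln N)$, and cutting off the longest chain
gives a matching lower bound.

For $\lambda<3$ the last term is $o(N\Lambda)$, because
$\Lambda\asymp K^{3-\lambda}$. Take $X=\{1,\dots,j\}$ with the maximizing
$j=O(N/\Lambda)$, so that $y=o(N)$. The number $k$ of kernel edges inside $X$
has mean $\binom y2/(L^*-1)\sim\Lambda j/\rho\ge N^c$, and
$\E[k(k-1)]\le(1+o(1))(\E k)^2$. Therefore $k\sim\E k$, and a Chernoff bound
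for $k$ geometric variables gives $Z(X)\sim\Lambda j=o(N)$. Cutting off these
chains shows that $B_T\sim N\Lambda$.

It remains to check condition (i) of Theorem 1 for each fixed $\epsilon$.
Suppose that at most $\chi N$ edges cross a bipartition of $G$, and let $A$
be a side with $\vol(A^*)\le L^*/2$. Every kernel edge leaving $A^*$ contains
a crossing edge, so $\vol(A^*)\le\chi N/\phi$. Every chain meeting $A$ has an
end in $A^*$ or lies on a kernel edge containing a crossing edge. There are
at most $2\chi N/\phi$ such chains. By Eq.~(\ref{chains}) and the
Cauchy--Schwarz inequality, $|A|\le C\sqrt\chi\,N$. For a small enough
constant $\chi$ this is less than a fraction $\epsilon$ of the nodes, so (i)
holds. Uniform integrability gives (ii). Theorem 1 and Eq.~(\ref{log}) now
complete the proof of Theorem 3.

{\em A Protocol That Attains the Bound.}
We finally prove Theorem 1. Like the hub avoidance protocol of
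Ref.~\cite{SCLTS}, ours begins by removing the hubs. The difference is that
the nodes left behind are reconnected by a maximum flow, which balances their
traffic over the hubs. The pruning in step (1) is a standard argument for
expanders with faults \cite{Bagchi}. Moving endpoints by a preliminary flow,
as in step (3), is a device used for disjoint paths by Broder, Frieze and
Upfal \cite{BFU}.

(1) {\em Find a core.} Let $H$ be the set of nodes of degree above $\Delta$.
Let $D$ be a largest subset of $V\setminus H$, possibly empty, that has
$|D|\le2N/3$ and sends at most $\chi|D|/4$ edges to
$W=V\setminus(H\cup D)$. Suppose that $|D|\ge\epsilon N$. Condition (i),
applied to $D$ or its complement, shows that at least $\chi|D|/2$ edges leave
$D$. Then $\vol(H)\ge\chi|D|/4$, contradicting (ii). Hence $|D|<\epsilon N$,
and $U=H\cup D$ has at most $2\epsilon N$ nodes.

Every nonempty $S\subset W$ with $|S|\le|W|/2$ sends more than $\chi|S|/4$
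edges to $W\setminus S$, since otherwise $D\cup S$ would contradict the
choice of $D$. The graph induced on $W$ thus has edge expansion at least
$\chi/4$ and degrees at most $\Delta$.

(2) {\em Route inside the core.} The theorem of Leighton and Rao \cite{LR}
implies that in a graph with $n$ nodes and edge expansion $h$, one can send a
fractional unit flow between every pair of nodes with total load
$O(n\ln n/h)$ on each edge. In $W$ the load on each node is then at most
$\mu=C(\Delta/\chi)N\ln N$, with $C$ a large absolute constant. Let each pair
choose one path independently according to its flow \cite{RT}. By the
Chernoff bound, a given node receives more than $2\mu$ paths with probability
at most $e^{-\mu/3}<1/N$. So there is an SRP on $W$ with maximal betweenness
at most $2\mu$. If $U$ is empty we are done.

(3) {\em Connect the other nodes to the core.} Let $r$ be the maximum of
$|A|/|\partial A|$ over all sets with $0<|A|\le4\epsilon N$. For a maximizing
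$A$, Eq.~(\ref{BT}) gives $B_T\ge r(N-|A|-|\partial A|)=r(N-|A|)-|A|$. Since
$4\epsilon\le1/2$,
\begin{equation}
Nr\le\frac{B_T}{1-4\epsilon}+N. \label{r}
\end{equation}
Attach a source to each node of $U$, and each node of $W$ to a sink, by arcs
of capacity one. Give every node of $G$ the capacity $\lceil r\rceil+1$, and
leave the edges of $G$ unrestricted. We claim that every cut has capacity at
least $|U|$.

A finite cut consists of the source arcs of some $U_0\subset U$, the sink
arcs of some $W_0\subset W$, and a set $X$ of nodes. We may assume
$|W_0|<|U|$. Let $A$ be the set of nodes reachable from
$U\setminus(U_0\cup X)$ without entering $X$. Then $\partial A\subset X$ and
$A\cap W\subset W_0$. Thus $|A|\le2|U|\le4\epsilon N$, and so $|A|\le r|X|$.
As $U\subset U_0\cup X\cup A$, we get $|U|\le|U_0|+(r+1)|X|$, which proves
the claim.

By the integral max-flow min-cut theorem, there are paths $P_u$ from the
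nodes $u\in U$ to {\em distinct} nodes $\pi(u)\in W$ such that every node of
$G$ lies on at most $r+2$ of them.

(4) {\em Assemble the routes.} For $w\in W$ put $\pi(w)=w$ and let $P_w$ be
empty. Route the pair $s,t$ along $P_s$, then along the core route from
$\pi(s)$ to $\pi(t)$, then backwards along $P_t$, and erase any loops. Each
$P_u$ serves $N-1$ pairs. Each core route serves at most four pairs, because
$\pi$ is at most two-to-one. Hence $B\le N(r+2)+8\mu$. With Eq.~(\ref{r}),
this proves Theorem 1.

To summarize, on the random scale-free networks of Theorem 3 the topological
bound is asymptotically attained for $\lambda<\lambda_c$, where the optimal
congestion threshold is of order $K^{-\sigma}$. For $\lambda\ge\lambda_c$ the
optimal threshold is of order $1/\ln N$, and for $m\ge3$ the separator bound
overestimates it by a factor of order $\ln N$. We have not determined the
leading constant in this second regime, nor treated minimal degree one or the
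CM conditioned to be simple.

\end{document}
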